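\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Topk}{\mathrm{Top}_k}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\cost}{\mathrm{cost}}

\title{An ETH-Tight Exponent for Non-Adaptive Stochastic\\ Top-$k$ Sum on Exact-Sum Families}
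\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing a feasible set of independent nonnegative discrete random variables to maximize the expected sum of its $k$ largest values.
Liu gave a PTAS for families with a pseudopolynomial exact-sum algorithm, and asked which of them admit an EPTAS.
The exponent of $n$ in that scheme is $O(k^2/\eps^2)$, falling to a constant once $k=\Omega(1/\eps^2)$.
We show that, under the Exponential Time Hypothesis (ETH), the best exponent that exact-sum can guarantee is
\[
\Theta\bigl(1+\eps^{-1/2}k^{-1/4}\bigr).
\]
The lower bound holds on one explicit, purpose-built class of downward-closed families with a deterministic exact-sum algorithm.
It is unconditional when the family is accessed only through exact-sum queries, each charged by its magnitude.
The same class has no EPTAS for any fixed $k$ unless $FPT=W[P]$.
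The construction plants Reed--Solomon codewords among easy sets.
A sunflower argument shows that a query of small magnitude either has an easy answer or allows every relevant codeword to be list-decoded.
The matching scheme is unconditional, and it also shows that minimization behaves differently: there, exact-sum always gives an EPTAS.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A laboratory must commit to a feasible portfolio of trials, and will later keep only the $k$ best outcomes.
Trial $i$ has a random value $X_i\ge0$ with a known law, and the trials are independent.
The laboratory wants a set $S$ in a family $\F\subseteq2^{[n]}$ that maximizes
\[
\Phi(S):=\E[\Topk(S)],
\]
where $\Topk(S)$ adds up the $k$ largest values in $S$, or all of them if $|S|<k$.

Liu~\cite{liu} recently gave two sufficient conditions for a PTAS.
The first is that $\F$ is a packing family of fixed dimension; on that class Liu also excludes a generic EPTAS unless $FPT=W[1]$.
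The second is \emph{exact-sum}: given integer weights of magnitude $M$, a feasible set of prescribed weight can be found in time polynomial in $M$ and the size of the family's description.
Here the running time has $n$-exponent $O(k^2/\eps^2)$, which grows to $O(1/\eps^6)$ before a separate algorithm with constant exponent takes over at $k=\Theta(1/\eps^2)$.
No lower bound on the exponent is given.
Liu asks which exact-sum families admit an EPTAS, both for maximization and for minimization.

The usual sources of hardness do not help with this question.
Two-dimensional knapsack is hard because of its binary coefficients, and these also make exact-sum hard.
For unary knapsack in many dimensions, the exact-sum dynamic program has an exponent that grows with the dimension.
A witness must answer \emph{every} exact-sum query in time bounded by one fixed polynomial, while hiding its good sets from algorithms with a much larger exponent.

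We construct such a witness and give a scheme that matches it.
Both bounds depend on $k$ and $\eps$ through
\[
\tau=\tau(k,\eps):=(\eps\sqrt k)^{-1/2}.
\]

\paragraph{Contributions.}
\begin{enumerate}
\item On one explicit class of downward-closed exact-sum families, maximization requires exponent $\Omega(\tau)$ under ETH, whenever $\tau$ exceeds a constant. The class has no EPTAS for any fixed $k$ unless $FPT=W[P]$ (Theorem~\ref{thm:hard}).
\item In the oracle model no assumption is needed. For the same range of $\tau$, an algorithm must use weights of magnitude $n^{\Omega(\tau)}$ or make $2^{n^{\Omega(1)}}$ queries (Theorem~\ref{thm:oracle}).
\item On every exact-sum class, exponent $O(1+\tau)$ suffices for maximization, and minimization has an EPTAS (Theorem~\ref{thm:scheme}).
\item Consequently, under ETH, Liu's range $k=\Omega(1/\eps^2)$ is exactly the range in which exact-sum guarantees a bounded exponent for maximization (Corollary~\ref{cor:threshold}). Below it, the optimal exponent decreases with $k$.
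\end{enumerate}
The lower bounds limit what follows from exact-sum alone.
They do not exclude faster schemes for particular families such as paths.
Constants are not optimized, and the appendix contains all proofs.

\section{Related work}
\label{sec:related}

\paragraph{Expected maxima and Top-$k$ sums.}
For $k=1$, Chen et al.~\cite{chen} gave a PTAS based on additive signatures, and efficient schemes are known under a cardinality constraint~\cite{mehta,segev}.
Ibrahimpur and Swamy~\cite{ibrahimpur} approximate the minimum expected Top-$k$ norm for load balancing and spanning trees.
The closest work is~\cite{liu}, whose EPTAS lower bound comes from two-dimensional knapsack~\cite{kulik}.
Table~\ref{tab:compare} compares the results for exact-sum.

\paragraph{Exact-sum as a primitive.}
Papadimitriou and Yannakakis~\cite{py} approximate several objectives by packing them into one exact-sum query.
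Li and Deshpande~\cite{lid} and Li and Yuan~\cite{liy} use this primitive for stochastic objectives, the latter together with Poisson approximation.
Our scheme takes its scale and its treatment of heavy and light items from this line of work, in the form given in~\cite{liu}.
Replacing a concave objective by a guessed linear one is familiar from low-rank minimization~\cite{goyal}.
What we add is a second-order bound on the loss, which tells us how few coordinates must be matched.

\paragraph{Planted sets.}
Lee, Onn and Weismantel~\cite{low1,low2} prove lower bounds against \emph{linear-optimization} oracles by adding one hidden set, with its subsets, to a known independence system.
We use the same template.
Their objectives depend on one or two counts, which an exact-sum oracle can prescribe, so their instances are easy in our model.
Dobzinski and Vondr\'ak~\cite{dv} used list-decodable codes to turn value-query lower bounds into computational hardness, and we borrow that idea.
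Obtaining disjoint sets of equal sum from sunflowers is due to Erd\H{o}s and S\'ark\"ozy~\cite{es}.

\begin{table}[t]
\centering\small
\caption{The exponent of the input size on exact-sum families. Lower bounds assume ETH.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Problem & Liu~\cite{liu} & This paper\\
\midrule
maximization, $k=1$ & $O(\eps^{-2})$ & $\Theta(\eps^{-1/2})$\\
maximization, $k=O(\eps^{-2})$ & $O(k^2\eps^{-2})$ & $\Theta(\eps^{-1/2}k^{-1/4})$\\
minimization, $k=O(\eps^{-2})$ & $O(k^2\eps^{-2})$ & $O(1)$\\
both, $k=\Omega(\eps^{-2})$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical overview}
\label{sec:overview}

\paragraph{Where the exponent comes from.}
The objective is an integral over thresholds $t$ of $\E[\min(k,N(t))]$, where $N(t)$ counts the values above $t$.
As a function of the mean of $N(t)$, the integrand bends mainly in a window of width $\sqrt k$ around $k$.
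For Poisson counts its curvature there is about $1/\sqrt k$.
Fixing the mean at $h$ thresholds leaves an uncertainty of $\sqrt k/h$ between them.
One more linear statistic cancels the first-order effect of this uncertainty.
The remaining relative error is about $1/(\sqrt k\,h^2)$, which equals $\eps$ at $h=\tau$.

\paragraph{Public sets and planted sets.}
The hard family has $h$ classes of items.
Its \emph{public} sets form a union of small knapsacks, and all of them lose a factor $1-\Omega(1/(\sqrt k\,h^2))$ against a balanced set.
Its \emph{planted} sets are balanced.
They are graphs of polynomials that encode satisfying assignments of a circuit.

\paragraph{Exchange or decode.}
Fix a query of small magnitude and a planted set.
In each class, sunflowers cut most of the set into groups of petals with equal size and weight.
If few disjoint sets in the class share the size and weight of some group, they have a small hitting set.
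That hitting set contains many points of the graph, so the polynomial can be decoded.
Otherwise every petal has a twin outside the graph, and we can add or remove many blocks of equal weight.
An integer relation among the $h$ block weights then changes the class sizes substantially without changing the total weight.
One of the two directions of this exchange ends at a public set, so the planted set is not needed to answer the query.

\section{Model and main theorems}
\label{sec:model}

An instance $I$ consists of independent nonnegative variables $X_1,\dots,X_n$, given by finite lists of rational atoms and probabilities, an encoding of a nonempty family $\F$, and an integer $k\ge1$.
We assume $k\le n$, since for larger $k$ the objective is linear.
Write $|I|$ for the bit length of the instance and $\langle\F\rangle$ for that of the family, including its ground set.

\begin{problem}
\label{pr:main}
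Given $I$ and $\eps\in(0,1/2)$, \emph{maximization} asks for $S\in\F$ with $\Phi(S)\ge(1-\eps)\max_{\F}\Phi$.
\emph{Minimization} asks for $S\in\F$ with $\Phi(S)\le(1+\eps)\min_{\F}\Phi$.
\end{problem}

An EPTAS solves such a problem in time $f(\eps)|I|^{O(1)}$ for a computable function $f$.

\begin{definition}[Exact-sum, as in~\cite{liu}]
A query consists of $w\in\mathbb Z^n$ and an integer target.
Its magnitude is $M=\max(1,\|w\|_\infty)$.
The answer is a set $S\in\F$ whose weight $w(S)$ equals the target, or a report that none exists.
A class of families is an \emph{exact-sum class} if one algorithm answers all queries on its members in time $(\langle\F\rangle M)^{O(1)}$.
\end{definition}

ETH~\cite{ip} asserts that, for some $c_0>0$, 3-SAT on $\nu$ variables has no deterministic $O(2^{c_0\nu})$-time algorithm.

\begin{theorem}[Explicit lower bound]
\label{thm:hard}
There is an exact-sum class $\Cl$ of downward-closed families with the following properties.
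\begin{enumerate}
\item Under ETH there is $c>0$ such that, for every fixed pair $(k,\eps)$ with $\tau\ge1/c$, no deterministic algorithm solves maximization on $\Cl$ in time $O(|I|^{c\tau})$.
\item For every fixed $k\ge1$, maximization on $\Cl$ has no EPTAS unless $FPT=W[P]$.
\end{enumerate}
\end{theorem}

Note that $FPT=W[P]$ would imply $FPT=W[1]$.

\begin{theorem}[Oracle lower bound]
\label{thm:oracle}
There is an absolute $c>0$ such that the following holds for every fixed $(k,\eps)$ with $\tau\ge1/c$, and infinitely many $n$.
Suppose a randomized algorithm accesses $\F$ only through exact-sum queries of magnitude at most $n^{c\tau}$, and solves maximization with probability at least $1/2$ on every downward-closed instance.
Then it makes at least $2^{n^{1/23}}$ queries in the worst case.
\end{theorem}

\begin{theorem}[Matching scheme]
\label{thm:scheme}
There is a computable function $f$ such that, for every $k$, maximization can be solved with $f(\eps)|I|^{O(1+\tau)}$ time and exact-sum queries, each of magnitude at most $f(\eps)n^{O(1+\tau)}$.
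For minimization both exponents are $O(1)$.
In particular, minimization has an EPTAS on every exact-sum class.
\end{theorem}

Since $\tau$ is bounded exactly when $k\eps^2$ is bounded away from zero, Theorems~\ref{thm:hard} and~\ref{thm:scheme} give the following.

\begin{corollary}[The large-$k$ threshold]
\label{cor:threshold}
Assume ETH, and let $Z$ be a set of pairs $(k,\eps)$.
There is a single exponent $a$ such that maximization on $\Cl$ takes time $O_{k,\eps}(|I|^a)$ for all $(k,\eps)\in Z$ if and only if $\inf_Z k\eps^2>0$.
\end{corollary}

\section{Preliminaries}
\label{sec:prelim}

For a set $S$ and a threshold $t\ge0$, put
\[
N_S(t)=\#\{i\in S:X_i>t\},\qquad \mu_S(t)=\E[N_S(t)],\qquad f_S(t)=\E[\min(k,N_S(t))].
\]
All three are nonincreasing in $t$, and the layer-cake formula gives $\Phi(S)=\int_0^\infty f_S(t)\,dt$.
A dynamic program at each atom therefore evaluates $\Phi(S)$ in polynomial time.
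Logarithms are to base $2$.
We use four known results.

\begin{lemma}[Sunflowers~\cite{er}]
\label{lem:sunflower}
Among more than $b!\,(r-1)^b$ distinct sets of size $b$, there are $r$ whose pairwise intersections all coincide.
\end{lemma}

\begin{lemma}[Polynomial reconstruction~\cite{sudan,gs}]
\label{lem:decode}
Given at most $m$ distinct points of $\Fq^2$ and integers $d\ge1$ and $r\ge2\sqrt{dm}$, one can list all polynomials of degree at most $d$ whose graphs contain at least $r$ of the points, in deterministic time $\poly(m,d,q)$.
The points may share first coordinates.
\end{lemma}

\begin{lemma}[Le Cam~\cite{lecam}]
\label{lem:lecam}
A sum of independent Bernoulli variables with parameters $p_i$ is within total variation distance $\sum_ip_i^2$ of $\Poi(\sum_ip_i)$.
\end{lemma}

\begin{lemma}[{Surplus~\cite[Lemma 6.4]{liu}}]
\label{lem:surplus}
If $\sum_{i\in S}\E[(X_i-T)_+]\ge kT$, then $\Phi(S)\ge kT$.
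\end{lemma}

We also need a routine moment estimate, proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Away from $k$]
\label{lem:moment}
Let $Z$ be a sum of independent Bernoulli and Poisson variables with mean $\mu$.
Put $y=|\mu-k|/\sqrt k$.
Then
\[
0\le\min(k,\mu)-\E[\min(k,Z)]\le\frac{16\sqrt k}{\max(1,y)}.
\]
If $y\ge1$, then also $\Pr[|Z-\mu|\ge|\mu-k|]\le16/y^2$.
\end{lemma}

\section{An exact-sum class with planted sets}
\label{sec:family}

Let $h\ge12$ and $k\ge1$ be integers, and let $u\ge\max(2^h,k)$ be a power of two.
Set
\[
r=u^7,\qquad N=u^{10},\qquad q=u^{11},\qquad L=2^{14}h.
\]
Fix disjoint sets $D_1,\dots,D_h\subseteq\Fq$ of size $N$.
The ground set consists of the classes $E_j=D_j\times\Fq$ for $j\in[h]$, together with a set $E_0$ of $2(k-1)$ further items.
Thus $u\le n\le u^{23}$.
Define
\[
z_j(S)=|S\cap(E_1\cup\dots\cup E_j)|-jN,\qquad
\Psi(z)=\sum_{j=1}^h\bigl(Lz_j-|z_j|\bigr).
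\]

\begin{definition}[Public and planted sets]
The public family is
\[
\V=\{S:\Psi(z(S))\le-hN/64\}.
\]
For $P\in\Fq[x]$ of degree less than $u$, let
\[
\Gamma_P=E_0\cup\{(x,P(x)):x\in D_1\cup\dots\cup D_h\}.
\]
For a set $\Pi$ of such polynomials, let $\F(\Pi)=\V\cup\{S:S\subseteq\Gamma_P\text{ for some }P\in\Pi\}$.
\end{definition}

Every $\Gamma_P$ has $N$ items in each class $E_j$ with $j\in[h]$, so $z(\Gamma_P)=0$.

\begin{lemma}[Public sets]
\label{lem:public}
The family $\V$ is downward-closed and has an exact-sum algorithm running in time $(uM)^{O(1)}$.
If $S\subseteq\Gamma_P$ is not public, then $|S\cap E_j|\ge N/2$ for all $j\in[h]$.
\end{lemma}

The next two lemmas supply the blocks of an exchange and the number of blocks to move.
The second combines the pigeonhole argument of Siegel's lemma with a vertex argument in the style of Beck and Fiala~\cite{bf}.

\begin{lemma}[Equal petals]
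\label{lem:petals}
Let $w$ have magnitude at most $u^h$.
Every set of at least $N/4$ items contains $r$ disjoint nonempty subsets with a common size $s\le u$ and a common weight.
\end{lemma}

\begin{lemma}[A relation with many large entries]
\label{lem:relation}
For all integers $\sigma_1,\dots,\sigma_h$ with $|\sigma_j|\le u^{h+10}$, there is $x\in\mathbb Z^h$ such that $\sum_jx_j\sigma_j=0$, $\|x\|_\infty\le r$, and $|x_j|\ge r/4$ for at least $h/2$ indices $j$.
\end{lemma}

\begin{theorem}[Exchange or decode]
\label{thm:exchange}
Given $w$ of magnitude $M\le u^h$, one can compute in time $(uM)^{O(1)}$ a list $\Li(w)$ of polynomials with the following property.
If $\deg P<u$ and $P\notin\Li(w)$, then every $S\subseteq\Gamma_P$ has the same weight as some public set.
\end{theorem}

The exponents hidden in this section are absolute; in particular they do not depend on $h$.

Let $\Cl$ consist of the families $\F(\Pi)$, for all admissible $(h,k,u)$, in which $\Pi$ is the set of polynomials of degree less than $h$ accepted by a Boolean circuit.
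The circuit reads the $11h\log u$ bits of the coefficients.
The encoding lists the parameters, the ground set and the circuit.

\begin{proposition}
\label{prop:class}
$\Cl$ is an exact-sum class of downward-closed families, and its exact-sum algorithm is deterministic.
\end{proposition}

Appendix~\ref{app:family} proves these statements.

\section{A gap for the Top-$k$ sum}
\label{sec:gap}

We now put laws on the ground set of Section~\ref{sec:family}.
Let $p=\lfloor\sqrt k\rfloor/(8hN)$.
Let $Y_m$ be the sum of independent $\Bin(2k-2,1/2)$ and $\Bin(m,p)$ variables, and set
\[
g(m)=\E[\min(k,Y_m)],\qquad \pi(m)=\Pr[Y_m<k],\qquad a_j=\sum_{l=j}^h\frac1{\pi(lN)}.
\]
An item of $E_0$ equals $a_1$ with probability $1/2$.
An item of $E_j$, $j\in[h]$, equals $a_j$ with probability $p$.
Otherwise an item equals $0$.
These laws do not depend on $\Pi$.

The items of $E_0$ bring the count close to $k$ at every threshold below $a_1$.
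The values $a_j$ are spaced so that, at $z=0$, the objective has the same slope in every coordinate $z_j$.

\begin{lemma}[Curvature]
\label{lem:curve}
For $0\le m\le2hN$ we have $\pi(m)-\pi(m+1)\ge2^{-7}/(hN)$.
\end{lemma}

\begin{theorem}[Gap]
\label{thm:gap}
The laws can be computed in time $u^{O(1)}$.
All sets $\Gamma_P$ have the same value $V^*>0$, and every public set $S$ satisfies
\[
\Phi(S)\le\Bigl(1-\frac{2^{-32}}{\sqrt k\,h^2}\Bigr)V^*.
\]
\end{theorem}

Hence, if $h\le2^{-17}\tau$, a $(1-\eps)$-approximate maximizer over $\F(\Pi)$ is public if and only if $\Pi$ is empty.
Appendix~\ref{app:gap} proves the gap, and Appendix~\ref{app:hard} derives Theorems~\ref{thm:hard} and~\ref{thm:oracle}.

\section{A matching scheme}
\label{sec:scheme}

Let $S^*$ be optimal for maximization or for minimization, with value $\OPT>0$.
After guessing a scale, we may assume $k/2\le\OPT<k$.
By Lemma~\ref{lem:surplus} with $T=1$,
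\begin{equation}
\label{eq:decay}
\Phi(S)\le\OPT\quad\Longrightarrow\quad
\int_1^\infty\mu_S(t)\,dt<k
\ \text{ and }\ \mu_S(t)\le\frac k{t-1}\text{ for }t>1.
\end{equation}
Fix an integer $h\ge2$, and set
\[
U=4h^2,\qquad\gamma=\frac1{kh^2},\qquad\delta=h^{-4},\qquad\Lambda=2kh^4,\qquad\eta=\frac\delta{k\Lambda},\qquad m=\frac\Lambda\eta.
\]

\paragraph{Layers.}
Layer $\ell\in\{1,\dots,U/\gamma\}$ has threshold $t_\ell=\ell\gamma$.
Write $p_{i\ell}=\Pr[X_i>t_\ell]$, $\mu^*_\ell=\mu_{S^*}(t_\ell)$ and $y_\ell=(\mu^*_\ell-k)/\sqrt k$.
The layer is \emph{full} if $y_\ell>h^4$, \emph{critical} if $|y_\ell|\le h^4$, and \emph{sparse} if $y_\ell<-h^4$.
The three kinds form consecutive intervals.
Conditions below that refer to an empty interval are omitted.

\paragraph{Heavy and light items.}
An item is \emph{heavy} if $p_{i\ell}>\eta$ at some critical layer, and \emph{light} otherwise.
The first critical layer has $\mu_\ell^*\le\Lambda$, so $S^*$ has at most $m$ heavy items.
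The \emph{type} of a heavy item is the vector of integers $\lfloor p_{i\ell}m/\delta\rfloor$ over the critical layers.

At a critical layer, let $H_\ell$ count the heavy items of $S^*$ that exceed $t_\ell$.
Let $\lambda_\ell(S)$ be the sum of $p_{i\ell}$ over the light items of $S$, and put $\lambda^*_\ell=\lambda_\ell(S^*)$.
With an independent Poisson variable, define
\[
\varphi_\ell(x)=\E[\min(k,H_\ell+\Poi(x))].
\]
Then $\varphi_\ell'(x)=\Pr[H_\ell+\Poi(x)<k]$, so $\varphi_\ell$ is concave.
The slope $\theta_\ell:=\varphi_\ell'(\lambda^*_\ell)$ is nondecreasing in $\ell$.

\paragraph{Blocks.}
For an interval $J=[a,b]$ of critical layers, put
\[
\cost(J)=(t_b-t_a)(\mu^*_a-\mu^*_b)(\theta_b-\theta_a).
\]

\begin{lemma}[Few blocks]
\label{lem:blocks}
The critical layers can be partitioned into $O(h)$ intervals, called blocks, of total cost $O(\sqrt k/h^2)$.
\end{lemma}

Round $\theta_\ell$ down to a multiple $\hat\theta_\ell$ of $\delta/\Lambda$.
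The first-order effect of item $i$ is
\[
c_i=\E[(X_i-U)_+]+\gamma\sum_{\ell\text{ sparse}}p_{i\ell}
+\mathbf 1_{\{i\text{ light}\}}\,\gamma\sum_{\ell\text{ critical}}\hat\theta_\ell\,p_{i\ell}.
\]

\begin{definition}[Match]
\label{def:match}
A set $S$ is a \emph{weak match} if it has as many heavy items of each type as $S^*$, and agrees with $S^*$ to within $\delta$ on four statistics: $c(S)=\sum_{i\in S}c_i$, the mean $\mu_S$ at the last full layer, the mean $\mu_S$ at the first sparse layer, and $\lambda_\ell(S)$ at the first critical layer.
It is a \emph{strong match} if, in addition, $|\lambda_\ell(S)-\lambda^*_\ell|\le\delta$ at both ends of every block.
\end{definition}

\begin{lemma}[Comparison]
\label{lem:compare}
Every weak match satisfies $\Phi(S)\le\OPT+O(\sqrt k/h^2)$.
Every strong match satisfies $\Phi(S)\ge\OPT-O(\sqrt k/h^2)$.
\end{lemma}

The scheme guesses the scale, the kinds of the layers, the blocks and the rounded slopes.
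It encodes the statistics in one weight vector, queries every target, and returns the best set found.
Minimization needs only a weak match, and hence $O(1)$ statistics.
Maximization needs $O(h)$ of them, with $h=O(1+\tau)$.
Appendix~\ref{app:scheme} gives the details.

\section{Conclusion and Open Problems}
\label{sec:concl}

Exact-sum always gives an EPTAS for minimizing the expected Top-$k$ sum.
For maximization it gives exponent $O(1+\eps^{-1/2}k^{-1/4})$, which is optimal up to a constant factor under ETH, and unconditionally in the oracle model.
An EPTAS for maximization on a particular family therefore has to use more about that family than its exact-sum oracle.
We leave three questions.
\begin{itemize}
\item Does a familiar graph-theoretic class have exact-sum but no EPTAS for maximization?
\item Can the factor $f(\eps)$ in Theorem~\ref{thm:scheme} be reduced to $(1/\eps)^{O(1+\tau)}$ for maximization?
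\item What is the optimal exponent on packing families of fixed dimension?
\end{itemize}

\appendix

\section{Proof for Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The difference $\min(k,\mu)-\E[\min(k,Z)]$ equals $\E[(k-Z)_+]$ if $\mu\ge k$, and $\E[(Z-k)_+]$ if $\mu\le k$.
In both cases it is nonnegative and at most
\[
\E\bigl[\,|Z-\mu|\,\mathbf 1_{\{|Z-\mu|\ge y\sqrt k\}}\bigr].
\]
The variance and the fourth cumulant of $Z$ are at most $\mu$.
If $y\le1$, the displayed quantity is at most $\sqrt\mu\le\sqrt{2k}$.
If $y\ge1$, then $\mu\le2yk$ and $\E[(Z-\mu)^4]\le3\mu^2+\mu\le16y^2k^2$.
Dividing by $(y\sqrt k)^3$ and by $(y\sqrt k)^4$ gives the two bounds.
\end{proof}

\section{Proofs for Section~\ref{sec:family}}
\label{app:family}

We use $h\le\log u$ and $u\ge2^{12}$ throughout.
The field $\Fq$ can be constructed by exhaustive search in time $u^{O(1)}$.

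\begin{proof}[Proof of Lemma~\ref{lem:public}]
We have $\Psi(z)=\min_{\xi\in\{\pm1\}^h}\sum_j(L+\xi_j)z_j$.
So $\V$ is a union of $2^h\le u$ families, each defined by one linear inequality.
In that inequality an item of $E_0$ has coefficient $0$, and an item of $E_i$ has the integer coefficient $\sum_{j\ge i}(L+\xi_j)\in[0,h(L+1)]$.
Each of these families is downward-closed.
A dynamic program over pairs (left-hand side, query weight) solves exact-sum on it in time $(uM)^{O(1)}$.
The empty set is public, since $\Psi(z(\emptyset))\le-hN$.

If $S\subseteq\Gamma_P$, then all $z_j(S)\le0$, so $\Psi(z(S))=-(L+1)\sum_j|z_j(S)|$.
If $S$ is not public, this gives $|z_h(S)|<hN/(64(L+1))<N/2$.
The number $|z_h(S)|$ counts all items of $\Gamma_P\setminus E_0$ missing from $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:petals}]
Since $N/4\ge4ru^2$, the set has at least $(4ru)^u$ subsets of size $u$.
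Since $u^h\le2^{(\log u)^2}\le2^u$, their weights take at most $2u\cdot2^u+1<4^u$ values.
Hence more than $(ru)^u\ge u!\,(r-1)^u$ of them have the same weight.
Take a sunflower with $r$ members among these (Lemma~\ref{lem:sunflower}) and delete its common intersection.
The remaining petals are disjoint and have equal size and weight.
They are nonempty because the members were distinct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relation}]
Call $v\in\mathbb Z^h$ a \emph{short relation} if $\sum_jv_j\sigma_j=0$ and $\|v\|_\infty\le u^5$.
We first show that every set of $\lceil h/2\rceil$ coordinates supports a nonzero short relation.
There are more than $u^{5h/2}\ge u^{h+18}$ vectors supported on these coordinates with entries in $\{0,\dots,u^5\}$.
Their inner products with $\sigma$ are integers of absolute value at most $hu^{h+15}\le u^{h+16}$.
Two inner products coincide, and we subtract the two vectors.

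Let $W$ be the real span of the short relations, and let $y$ be a vertex of the polytope $W\cap[-1,1]^h$.
Suppose that $\lceil h/2\rceil$ coordinates of $y$ lay in $(-1,1)$.
We could then move $y$ in both directions along a short relation supported on them, which is impossible at a vertex.
So at least $h/2$ coordinates of $y$ equal $\pm1$.

Expand $(r/2)y$ in a basis of $W$ made of short relations, and round each coefficient to a nearest integer.
The result is an integer relation $x$ with
\[
\|x-(r/2)y\|_\infty\le hu^5/2\le r/4.
\]
This $x$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
\emph{The list.}
For each $j\in[h]$, $s\in[u]$ and integer $\sigma$ with $|\sigma|\le uM$, compute an inclusion-maximal collection $\mathcal M(j,s,\sigma)$ of disjoint subsets of $E_j$ of size $s$ and weight $\sigma$.
This is done greedily, with a dynamic program over size and weight at each step.

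If the collection has fewer than $2N$ members, its union consists of at most $2uN=2u^{11}$ points of $\Fq^2$.
In that case, add to $\Li(w)$ all polynomials of degree less than $u$ that pass through at least $r$ of these points.
Lemma~\ref{lem:decode} applies because $r=u^7\ge2\sqrt{u\cdot2u^{11}}$.
The total time is $(uM)^{O(1)}$.

Now let $P\notin\Li(w)$ and $S\subseteq\Gamma_P$.
We may assume that $S$ is not public, so $|S\cap E_j|\ge N/2$ for all $j\in[h]$.

\emph{Petals inside $S$.}
Fix $j\in[h]$.
While at least $N/4$ items of $S\cap E_j$ are unused, apply Lemma~\ref{lem:petals} to the unused items and mark the $r$ petals as used.
At the end, the petals of all rounds are disjoint and cover between $N/4$ and $N$ items.

\emph{Twins outside $\Gamma_P$.}
Consider a round whose petals have size $s$ and weight $\sigma$.
By maximality, the union of $\mathcal M(j,s,\sigma)$ meets each of the $r$ petals.
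It therefore contains at least $r$ points of the graph of $P$.
Since $P\notin\Li(w)$, the collection has at least $2N$ members.

Go through the petals of all rounds one at a time.
For each, choose from its collection a \emph{twin} that avoids $\Gamma_P\cap E_j$ and all earlier twins.
The earlier twins contain fewer than $N$ items, so fewer than $2N$ items are forbidden.
The collection has at least $2N$ disjoint members, so a choice exists.

\emph{Blocks.}
For each $l\in[r]$, merge the $l$-th petals of all rounds into one block, and merge their twins into another.
Class $j$ now has $r$ blocks inside $S$ and $r$ blocks outside $S$.
All $2r$ blocks are disjoint and have a common size $s_j$ and a common weight $\sigma_j$, where
\[
rs_j\ge N/4,\qquad|\sigma_j|\le NM\le u^{h+10}.
\]

\emph{The exchange.}
Take $x$ from Lemma~\ref{lem:relation}.
Form $S^+$ from $S$ by adding $x_j$ outside blocks in each class with $x_j>0$, and removing $|x_j|$ inside blocks in each class with $x_j<0$.
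Form $S^-$ in the same way from $-x$.
Then $w(S^+)=w(S^-)=w(S)$.

Put $z=z(S)$ and $v_j=\sum_{i\le j}x_is_i$, with $v_0=0$.
Then $z(S^\pm)=z\pm v$, and
\[
2\|v\|_1\ge\sum_j|v_j-v_{j-1}|=\sum_j|x_j|s_j\ge\frac h2\cdot\frac r4\cdot\frac N{4r}=\frac{hN}{32}.
\]
Since every $z_j\le0$,
\[
\Psi(z+v)+\Psi(z-v)
=2L\sum_jz_j-\sum_j\bigl(|z_j+v_j|+|z_j-v_j|\bigr)
\le-2\|v\|_1\le-\frac{hN}{32}.
\]
So at least one of $S^+$ and $S^-$ is public.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Downward closure follows from Lemma~\ref{lem:public}.
Given a query, first search $\V$ by that lemma, and return a public answer if there is one.
Otherwise form a list of candidate polynomials.
If $M\le u^h$, use $\Li(w)$.
If $M>u^h$, use all polynomials of degree less than $h$; there are $q^h=u^{11h}<M^{11}$ of them.
For each candidate $P$ that belongs to $\Pi$, run the subset-sum dynamic program on $\Gamma_P$.

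If $M>u^h$ this search is exhaustive.
If $M\le u^h$, a subset of an unlisted $\Gamma_P$ cannot have the target weight, because Theorem~\ref{thm:exchange} would then give a public answer.
In both cases the time is $(\langle\F\rangle M)^{O(1)}$, with an absolute exponent.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}
\label{app:gap}

Adding one Bernoulli trial to $Y_m$ gives
\begin{equation}
\label{eq:diff}
g(m+1)-g(m)=p\,\pi(m),\qquad\pi(m)-\pi(m+1)=p\Pr[Y_m=k-1].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Put $K=k-1$.
The standard bound on the central binomial coefficient gives $\Pr[Y_0=K]\ge1/(2\sqrt k)$.
For an integer $0\le i<\sqrt k/2$,
\[
\frac{\Pr[Y_0=K-i]}{\Pr[Y_0=K]}=\prod_{l=1}^i\Bigl(1-\frac{2l-1}{K+l}\Bigr)\ge1-\frac{i^2}k\ge\frac34.
\]
For $m\le2hN$ we have $mp\le\sqrt k/4$, so Markov's inequality gives $\Pr[\Bin(m,p)<\sqrt k/2]\ge1/2$.
Therefore $\Pr[Y_m=K]\ge3/(16\sqrt k)$.
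Since $p\ge\sqrt k/(16hN)$, equation~\eqref{eq:diff} gives $\pi(m)-\pi(m+1)\ge3/(256hN)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Each $\pi(jN)$ is a rational number with denominator dividing $4^{k-1}(8hN)^{jN}$.
So the laws can be computed exactly in time $u^{O(1)}$.

Put $a_{h+1}=0$.
At thresholds in $[a_{j+1},a_j)$, the items that can exceed the threshold are those of $E_0,\dots,E_j$.
For any $S$, with $z=z(S)$, the layer-cake formula gives
\[
\Phi(S)\le\Phi(S\cup E_0)=\sum_{j=1}^h\frac{g(jN+z_j)}{\pi(jN)}.
\]
In particular $\Phi(\Gamma_P)=V^*:=\sum_jg(jN)/\pi(jN)>0$.
By Lemma~\ref{lem:curve}, $\pi(jN)\ge\pi(hN)-\pi(2hN)\ge2^{-7}$.
Hence $V^*\le2^7kh$.

We claim that, for every integer $\zeta\ge-jN$,
\begin{equation}
\label{eq:tent}
\frac{g(jN+\zeta)-g(jN)}{p\,\pi(jN)}\le\zeta-\frac{|\zeta|-N/128}L.
\end{equation}
By Lemma~\ref{lem:curve}, moving $N/128$ steps from $jN$ in either direction changes $\pi$ by at least $2^{-14}/h=1/L$.
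Also, $\pi$ is nonincreasing and $\pi(jN)\le1$.

If $\zeta\ge0$, the left side of~\eqref{eq:tent} is $\sum_{i=0}^{\zeta-1}\pi(jN+i)/\pi(jN)$.
Every term is at most $1$, and the terms with $i\ge N/128$ are at most $1-1/L$.
If $\zeta<0$, the left side is $-\sum_{i=1}^{|\zeta|}\pi(jN-i)/\pi(jN)$.
Every ratio is at least $1$, and those with $i\ge N/128$ are at least $1+1/L$.
This proves the claim.

Sum~\eqref{eq:tent} over $j$ with $\zeta=z_j$.
For a public set $S$ we obtain
\[
\Phi(S)-V^*\le\frac pL\Bigl(\Psi(z)+\frac{hN}{128}\Bigr)\le-\frac{phN}{128L}\le-\frac{\sqrt k}{2^{25}h}\le-\frac{2^{-32}}{\sqrt k\,h^2}\,V^*.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:scheme}}
\label{app:scheme}

All implied constants in this appendix are absolute.

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
The variable $Z_\ell=H_\ell+\Poi(\lambda^*_\ell)$ has mean $\mu^*_\ell$, and $\theta_\ell=\Pr[Z_\ell<k]$.
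We first divide the critical layers into zones.
Each zone is an interval, because $t_\ell$ and $y_\ell$ are monotone.
\begin{itemize}
\item The layers with $t_\ell<4$ and $|y_\ell|<1$ form a zone of index $0$. Its cost is at most $8\sqrt k$.
\item For each $i\ge0$ and each sign, the layers with $t_\ell<4$ and $\pm y_\ell\in[2^i,2^{i+1})$ form a zone of index $i$.
By Lemma~\ref{lem:moment}, either $\theta_\ell\le16\cdot4^{-i}$ throughout the zone, or $1-\theta_\ell\le16\cdot4^{-i}$ throughout.
The cost is at most $4\cdot2^i\sqrt k\cdot16\cdot4^{-i}=64\sqrt k\,2^{-i}$.
\item For each $i\ge2$, the layers with $t_\ell\in[2^i,2^{i+1})$ form a zone of index $i$.
By~\eqref{eq:decay}, $\mu^*_\ell\le2^{1-i}k\le k/2$.
Chebyshev's inequality gives $1-\theta_\ell\le\mu^*_\ell/(k-\mu^*_\ell)^2\le2^{3-i}/k$.
The cost is at most $2^i\cdot2^{1-i}k\cdot2^{3-i}/k=16\cdot2^{-i}$.
\end{itemize}
There are at most three zones of each index.
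Only indices $i=O(\log h)$ occur, since $t_\ell\le4h^2$ and $|y_\ell|\le h^4$.

In a zone of index $i$, divide the range of $t_\ell$ into $h_i=\lceil h2^{-i/4}\rceil$ equal parts, and do the same for the range of $\mu^*_\ell$.
By monotonicity the common refinement has at most $2h_i$ blocks.
In each block, the first two factors of the cost are at most $1/h_i$ times those of the zone.
The third factors of the blocks add up to at most that of the zone.
So these blocks have total cost at most $64\sqrt k\,2^{-i}/h_i^2\le64\sqrt k\,2^{-i/2}/h^2$.
Summing over the zones gives $O(h)$ blocks and total cost $O(\sqrt k/h^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{The tail and the grid.}
Put $\omega(S)=\int_U^\infty(\mu_S-f_S)\,dt\ge0$.
Since $f_S$ is nonincreasing and lies in $[0,k]$, replacing its integral over $[0,U]$ by a Riemann sum costs at most $\gamma k=h^{-2}$.
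Thus, for every $S$,
\begin{equation}
\label{eq:expand}
\Phi(S)=\gamma\sum_\ell f_S(t_\ell)+\sum_{i\in S}\E[(X_i-U)_+]-\omega(S)+O(h^{-2}).
\end{equation}
A sum $Z=\sum_iB_i$ of independent Bernoulli variables satisfies $(Z-k)_+\le\sum_iB_i\mathbf 1_{\{Z-B_i\ge k\}}$.
If its mean is $\mu\le k/2$, then
\[
\E[(Z-k)_+]\le\mu\Pr[Z\ge k]\le\frac{\mu^2}{(k-\mu)^2}\le\frac{4\mu^2}{k^2}.
\]
Together with~\eqref{eq:decay}, this shows that
\begin{equation}
\label{eq:overflow}
\Phi(S)\le\OPT\quad\Longrightarrow\quad\omega(S)\le\int_U^\infty\frac{4\,dt}{(t-1)^2}=O(h^{-2}).
\end{equation}

\emph{Single layers.}
Let $S$ be a weak match, and put $d_\ell=f_S(t_\ell)-f_{S^*}(t_\ell)$.
On a full layer, monotonicity shows that both sets have mean at least $k+h^4\sqrt k-\delta$.
Lemma~\ref{lem:moment} gives $d_\ell=O(\delta\sqrt k)$.
On a sparse layer, both means are at most $k-h^4\sqrt k+\delta$, and the same lemma gives
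\[
d_\ell=\mu_S(t_\ell)-\mu^*_\ell+O(\delta\sqrt k).
\]

On a critical layer, write $\lambda_\ell=\lambda_\ell(S)$.
The match at the first critical layer gives $\lambda_\ell\le\Lambda+\delta$.
Pair the heavy items of $S$ and $S^*$ by type.
There are at most $m$ pairs, and the probabilities within a pair differ by at most $\delta/m$.
By coupling, replacing the heavy items of $S$ with those of $S^*$ changes $f_S(t_\ell)$ by at most $\delta$.
By Lemma~\ref{lem:lecam}, replacing the light count with a Poisson variable changes it by at most $k\eta(\Lambda+\delta)\le2\delta$.
Hence $f_S(t_\ell)=\varphi_\ell(\lambda_\ell)+O(\delta)$, and likewise for $S^*$.

Define the gap below the tangent,
\[
G_\ell(x)=\varphi_\ell(\lambda^*_\ell)+\theta_\ell(x-\lambda^*_\ell)-\varphi_\ell(x).
\]
It is nonnegative and $1$-Lipschitz.
Since $|\theta_\ell-\hat\theta_\ell|\le\delta/\Lambda$,
\[
d_\ell=\hat\theta_\ell(\lambda_\ell-\lambda^*_\ell)-G_\ell(\lambda_\ell)+O(\delta).
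\]

\emph{Summing the layers.}
Subtract~\eqref{eq:expand} for $S^*$ from~\eqref{eq:expand} for $S$.
The linear terms add up to $c(S)-c(S^*)=O(\delta)$.
The layer errors add up to $O(U\delta\sqrt k)=O(\sqrt k/h^2)$, and~\eqref{eq:overflow} applies to $S^*$.
Therefore
\begin{equation}
\label{eq:master}
\Phi(S)-\OPT=-\gamma\sum_{\ell\text{ critical}}G_\ell(\lambda_\ell)-\omega(S)+O(\sqrt k/h^2).
\end{equation}
Both subtracted terms are nonnegative, which proves the first claim.

\emph{Strong matches.}
We may assume $\Phi(S)\le\OPT$, so that $\omega(S)=O(h^{-2})$.
Let $\ell$ lie in the block $J=[a,b]$.
By monotonicity and the match at $a$ and $b$, the value $\lambda_\ell$ is within $\delta$ of the interval $[\lambda^*_b,\lambda^*_a]$.
This interval also contains $\lambda^*_\ell$.
For $x$ in the interval, $H_\ell+\Poi(x)$ lies stochastically between $H_b+\Poi(\lambda^*_b)$ and $H_a+\Poi(\lambda^*_a)$.
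So $\varphi'_\ell(x)\in[\theta_a,\theta_b]$, and $|G_\ell'(x)|\le\theta_b-\theta_a$.
Since $G_\ell(\lambda^*_\ell)=0$,
\[
G_\ell(\lambda_\ell)\le(\lambda^*_a-\lambda^*_b)(\theta_b-\theta_a)+\delta\le(\mu^*_a-\mu^*_b)(\theta_b-\theta_a)+\delta.
\]
The last step uses that the mean of $H_\ell$ is nonincreasing in $\ell$.
The product vanishes if $a=b$, and otherwise $\gamma|J|\le2(t_b-t_a)$.
By Lemma~\ref{lem:blocks},
\[
\gamma\sum_{\ell\text{ critical}}G_\ell(\lambda_\ell)\le2\sum_J\cost(J)+U\delta=O(\sqrt k/h^2).
\]
Substituting into~\eqref{eq:master} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
First query the target $0$, with weight $1$ on the items of positive mean and weight $0$ on the rest.
This finds an optimum if $\OPT=0$.
Otherwise $\OPT$ lies between the smallest positive mean and the sum of the means.
Trying powers of two gives $|I|^{O(1)}$ scales, one of which has $k/2\le\OPT<k$.
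We evaluate $\Phi$ on every set returned by the oracle and output the best.
It is therefore enough to analyze the correct guesses.
Let $C$ be a large absolute integer.

\emph{Case $\eps\sqrt k\le C$.}
Take $h=C\lceil\tau\rceil$.
The error in Lemma~\ref{lem:compare} is then $O(\eps k/C^2)\le\eps\,\OPT$.
So it suffices to find a feasible weak match for minimization, or a feasible strong match for maximization.
Both $k$ and $h$ are bounded in terms of $\eps$.
The same is true of the number of layers, the number of types, and the number of guesses for the kinds of the layers, the blocks and the $\hat\theta_\ell$.
Below, $f_0(\eps)$ is a sufficiently large computable function.

Given the guesses, we encode each requirement of Definition~\ref{def:match} by nonnegative integer coordinates.
\begin{itemize}
\item A mean statistic has item values $v_i\in[0,1]$. We use $\lfloor nv_i/\delta\rfloor$. Two sets with equal rounded sums agree on the statistic to within $\delta$.
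\item By~\eqref{eq:decay}, $c(S^*)\le K_0:=k+U\Lambda$. We use $\lfloor n\min(c_i,K_0+2)/\delta\rfloor$. A set with the same rounded sum as $S^*$ has capped sum at most $K_0+\delta$. None of its items was capped, so $|c(S)-c(S^*)|\le\delta$.
\item The heavy items need only two coordinates. The first counts them. The second gives weight $(m+1)^j$ to a heavy item of the $j$-th type. If the count is at most $m$, the second sum determines the number of items of each type.
\end{itemize}
Each coordinate sums to at most $f_0(\eps)n^2$ over the ground set.
There are $O(1)$ coordinates for a weak match and $O(h)$ for a strong match.
Use them as the digits of one integer weight in base $f_0(\eps)n^2+1$, so that no carries occur, and query every possible target.
At the weight of $S^*$ the oracle returns the required match.
For each guess, the magnitude and the number of targets are $(f_0(\eps)n)^{O(1)}$ for minimization and $(f_0(\eps)n)^{O(h)}$ for maximization.
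Since $h=O(1+\tau)$, the stated bounds follow.

\emph{Case $\eps\sqrt k>C$.}
This range is treated in~\cite{liu}; we include a short argument for completeness.
Take $h=2$.
Declare a layer full if $\mu^*_\ell\ge k$ and sparse otherwise, so that there are no critical layers and no heavy items.
A weak match has mean at least $k-\delta$ on full layers and at most $k+\delta$ on sparse layers.
The uniform bound $16\sqrt k$ of Lemma~\ref{lem:moment} gives the same two estimates for $d_\ell$ as before, with error $O(\sqrt k)$.
Thus~\eqref{eq:master} holds with an empty sum.
With~\eqref{eq:overflow}, it shows that a feasible weak match is within $O(\sqrt k)\le\eps\,\OPT$ of optimal in either problem.
Apart from the scale, the only guess is the last full layer, for which there are $O(k)$ choices.
At most three coordinates are used, and $K_0=O(k)$.
Since $k\le n$, the time and the magnitude are polynomial.
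\end{proof}

\section{Hardness reductions}
\label{app:hard}

For $\tau\ge2^{21}$, the choice
\begin{equation}
\label{eq:h}
h=\lfloor2^{-17}\tau\rfloor
\qquad\text{gives}\qquad
h\ge16,\quad h\ge2^{-18}\tau,\quad\eps\le\frac{2^{-34}}{\sqrt k\,h^2}.
\end{equation}
Whenever the last inequality holds, Theorem~\ref{thm:gap} shows that a $(1-\eps)$-approximate maximizer over $\F(\Pi)$ is public if and only if $\Pi=\emptyset$.
Whether a set is public is checked by evaluating $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the class $\Cl$ of Proposition~\ref{prop:class}.

For part~1, let $c\le2^{-21}$, fix $(k,\eps)$ with $\tau\ge1/c$, and choose $h$ by~\eqref{eq:h}.
Take a 3-CNF formula with $\nu$ variables and no repeated clauses, and put $u=2^{\lceil\nu/h\rceil}$.
For large $\nu$, the number $u$ exceeds $2^h$, $k$ and the length of the formula.
Let $\Pi$ consist of the polynomials of degree less than $h$ whose first $\nu$ coefficient bits satisfy the formula.
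There are $11h\log u\ge\nu$ such bits, so $\Pi\ne\emptyset$ exactly when the formula is satisfiable.

The instance has size and construction time at most $u^{A}$, for an absolute constant $A$.
Since $c\tau\ge1$, an algorithm with running time $O(|I|^{c\tau})$ would decide satisfiability in time
\[
O\bigl(u^{Ac\tau}\bigr)=O\bigl(2^{Ac\tau\nu/h}\bigr)=O\bigl(2^{2^{18}Ac\nu}\bigr).
\]
The hidden constants may depend on the fixed pair $(k,\eps)$.
This contradicts ETH once $2^{18}Ac\le c_0$, a condition that does not involve $k$ or $\eps$.

For part~2, we reduce from weighted circuit satisfiability, which is $W[P]$-complete~\cite{fg}.
It asks whether a circuit with $\nu$ inputs accepts an assignment with exactly $\kappa$ ones, where $\kappa$ is the parameter.
Put $h=\max(12,\kappa)$, and let $u$ be the least power of two that is at least $\max(2^h,k,\nu)$.
Read the first $\kappa$ coefficients of a polynomial of degree less than $h$ as input positions.
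Put the polynomial in $\Pi$ if these positions are valid and distinct, and the circuit accepts the assignment with ones exactly there.
An EPTAS run with $\eps=2^{-34}/(kh^2)$ decides whether $\Pi$ is empty.
Its running time is a computable function of $\kappa$ times a fixed polynomial in the circuit size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $c=2^{-23}$, choose $h$ by~\eqref{eq:h}, and let $u$ be a large power of two.
Since $n\le u^{23}$, every permitted query has magnitude at most $u^{23c\tau}\le u^h$.
Choose $P$ uniformly among the $q^u$ polynomials of degree less than $u$.
Use the family $\F(\{P\})$ with the laws of Section~\ref{sec:gap}.
The oracle returns the lexicographically first public answer when there is one, and any correct answer otherwise.
By Theorem~\ref{thm:exchange}, its answer to a query with weights $w$ is the same as for the family $\V$, unless $P\in\Li(w)$.

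Suppose the algorithm makes at most $Q$ queries.
Fix its random bits and run it on $\V$.
The lists belonging to its queries contain at most $Qu^{O(h)}$ polynomials in total.
For every other $P$, the run on $\F(\{P\})$ is identical and has the same output $S$.

By Theorem~\ref{thm:gap}, this output is correct only if $S$ is a non-public subset of $\Gamma_P$.
By Lemma~\ref{lem:public}, such a set contains at least $N/2\ge u$ points of the graph, and these determine $P$.
So it is correct for at most one further polynomial.
Averaging over the random bits, the success probability is at most
\[
\frac{Qu^{O(h)}+1}{u^{11u}}.
\]
For fixed $h$ and large $u$, success probability $1/2$ requires $Q\ge2^u\ge2^{n^{1/23}}$.
\end{proof}

\end{document}
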